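\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[margin=0.9in]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\m}{\mathbf{m}}
\DeclareMathOperator*{\essinf}{ess\,inf}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{asmp}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{Relative Arbitrage without a Clock among $N$ Investors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

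\begin{abstract}
We ask how much capital is needed to outperform the market at a fixed date $T$ with a stationary rule, that is, a locally bounded measurable function of the market state that ignores the running time. The market is a complete diffusion model whose coefficients are smooth and unaffected by the investors, and whose noise satisfies H\"ormander's bracket condition. For unrestricted strategies the least relative capital is known to be the tail probability $\Q(\T>T)$ of an auxiliary explosion time. We prove that for stationary rules it is exactly the Chernoff bound $\min_{\lambda\ge0}\E^{\Q}[e^{\lambda(\T-T)}]$. A stationary relative arbitrage therefore exists if and only if $\T$ has an exponential moment and $T>\E^{\Q}[\T]$. In the $N$-investor game with the benchmark of Ichiba and Yang, this gives the cheapest Nash equilibrium in stationary rules, and no other such equilibrium has bounded terminal wealth relative to the market. In a two-stock example we find another equilibrium that costs more than holding the market. Finally, if the investors may also observe their average wealth, one time-homogeneous rule attains the unrestricted optimum for every horizon.
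\end{abstract}

\section{Introduction}

A fund that is judged against an index at a fixed date is often run by a standing rule: the weights are recomputed from the current capitalizations, and the calendar plays no role. The classical relative arbitrages of Stochastic Portfolio Theory \cite{spt} are rules of this kind. The best possible relative arbitrage, in contrast, counts down to its deadline. This paper determines what the countdown is worth, first to one investor and then to $N$ investors who are also measured against each other.

Portfolios generated by a fixed function of the market weights outperform diverse or sufficiently volatile markets over long horizons \cite{FKK,FK05,survey}. The constructions for arbitrarily short horizons in \cite{FKK,BF,FKR} use more than the current weights, and sharp horizons for unrestricted strategies are studied in \cite{LR}. In a Markovian model, Fernholz and Karatzas \cite{opta} identify the least capital that superhedges the market, as a fraction of the initial market capitalization. It is the probability $U=\Q(\T>T)$ that an auxiliary diffusion has not exploded by time $T$; see also \cite{ruf}. Their optimal strategy depends on $T-t$. Kardaras and Robertson \cite{KR} relate its limit as $T\to\infty$ to a stationary rule generated by a principal eigenfunction. In discrete time and without a probabilistic model, Pal and Wong \cite{PW} prove that a portfolio map whose relative loss is bounded over all paths and all times is functionally generated, and Wong \cite{wong} optimizes over such maps.

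Our question comes from the model of Ichiba and Yang \cite{IY}, whose mean-field version is \cite{YI}. There, $N$ investors try to outperform a mixture of the market and their own average wealth. The capitalizations and the investors' trading volume are treated as a time-homogeneous diffusion. Because the volume is built from the strategies, these are taken to be time-homogeneous functions of the state, although the horizon is finite. The discussion after \cite[Theorem 4.1]{IY} suggests that this may be justified in special cases, for instance when the value function separates in time and space. To our knowledge the effect of the restriction has not been determined, even for $N=1$.

We work in a complete market with smooth coefficients, whose noise vector fields satisfy H\"ormander's condition (Assumption~\ref{asmp}). The last condition is automatic if the state consists of the capitalizations alone. Investors interact through the benchmark and through what they observe. Their strategies do not change the coefficients. A \emph{stationary rule} is a locally bounded Borel function of the state.

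The first question is: {\it how much capital does a stationary rule need in order to match the market at time $T$?} Theorem~\ref{thm:chernoff} shows that the answer is
\begin{equation}\label{eq:C}
C(T):=\min_{\lambda\ge0}\E^{\Q}\big[e^{\lambda(\T-T)}\big]
\end{equation}
and identifies the unique optimal rule. Giving up the clock thus replaces a tail probability by its Chernoff bound. The main step is Theorem~\ref{thm:structure}: a stationary rule whose relative loss is bounded at one single date is functionally generated, and its guaranteed logarithmic relative return is an affine function of time. When $\T$ has an exponential moment, the critical horizon for stationary relative arbitrage is $\E^{\Q}[\T]$. In the volatility-stabilized market this shows that the entropy horizon of \cite{FK05,survey} is sharp among stationary rules for two stocks, and it gives the sharp horizon for any number of stocks. We also give a market that has relative arbitrage on every horizon and stationary relative arbitrage on none.

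The second question is: {\it what are the Nash equilibria when all $N$ investors use stationary rules?} By Theorem~\ref{thm:game}, the optimal rule yields an equilibrium that is cheapest for everyone, and no other equilibrium has bounded terminal wealth relative to the market. Boundedness cannot be dropped. In the two-stock volatility-stabilized market, beyond the critical horizon, any positive weight on peers can lock two or more investors into a rank-based portfolio (Proposition~\ref{prop:lock}). Its cost grows linearly in $T$, while the cheapest equilibrium cost decays exponentially.

The last question is: {\it can the interaction itself replace the clock?} It can. Whenever relative arbitrage exists, the value function is not separable, but the average wealth of the group reveals the remaining time. Theorem~\ref{thm:clock} turns this into one time-homogeneous feedback rule that attains the unrestricted optimum for all horizons.

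\vspace{3pt}
\textbf{Organization of this Paper.} Section~\ref{sec:model} sets up the market and recalls the unrestricted problem. Section~\ref{sec:opt} solves the problem for stationary rules and gives examples. Section~\ref{sec:game} treats the game, and Section~\ref{sec:future} lists open directions. Appendix~\ref{app:facts} states the classical facts that we use, and Appendix~\ref{app:proofs} proves Theorem~\ref{thm:structure}.

\section{The Market Model}\label{sec:model}

\subsection{Capitalizations, wealth and stationary rules}

Let $W$ be an $n$-dimensional Brownian motion with augmented filtration $(\mathcal F_t)$. Let $E$ be a connected open subset of $(0,\infty)^n\times\R^{d-n}$, where $d\ge n$. The state of the market follows
\begin{equation}\label{eq:Z}
dZ(t)=b(Z(t))\,dt+s(Z(t))\,dW(t),\qquad Z(0)=z_0\in E,
\end{equation}
where the $d\times n$ matrix $s$ has columns $s_1,\dots,s_n$. The first $n$ coordinates of $Z$ are the capitalizations, whose equations we write as
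\[
dX_i(t)=X_i(t)\Big(\beta_i(Z(t))\,dt+\sum_{k=1}^n\sigma_{ik}(Z(t))\,dW_k(t)\Big),\qquad i=1,\dots,n.
\]
The remaining coordinates, if any, are factors. An example is the trading volume of \cite[Sections 2--3]{IY}, where it is treated as a given diffusion. The following assumption holds throughout the paper.

\begin{asmp}\label{asmp}
\begin{enumerate}[label=\alph*.]
\item The coefficients $b$ and $s$ are $C^\infty$ on $E$, the matrix $\sigma$ is invertible at every point, and the solution of \eqref{eq:Z} stays in $E$ for all time from every starting point.
\item The vector fields $s_1,\dots,s_n$ and their iterated Lie brackets span $\R^d$ at every point of $E$.
\end{enumerate}
\end{asmp}

If $d=n$, part b follows from part a. We write $\PP_z$ for the model started at $z$, and $\PP=\PP_{z_0}$. The total capitalization is $X=X_1+\dots+X_n$, and $\m_i=X_i/X$ are the market weights. A prime on a matrix denotes its transpose, and $D$ denotes the spatial gradient.

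\begin{definition}[Strategies and stationary rules]
A strategy is a progressively measurable $\R^n$-valued process $\pi$ with $\int_0^t|\pi(r)|^2dr<\infty$ a.s.\ for all $t$. Its wealth solves $dV/V=\sum_i\pi_i\,dX_i/X_i$ with $V(0)>0$, and its relative wealth is $R=V/X$. A stationary rule is a locally bounded Borel map $\phi:E\to\R^n$, identified with the strategy $\pi(t)=\phi(Z(t))$.
\end{definition}

A stationary rule may be designed with knowledge of $T$ and $z_0$. It may sell short, hold cash at zero interest, and be discontinuous, as rank-based portfolios are.

Put $\widetilde\theta=\sigma^{-1}\beta-\sigma'\m$ and $\widetilde W=W+\int_0^\cdot\widetilde\theta(Z)\,dt$. By It\^o's formula,
\begin{equation}\label{eq:R}
\log\frac{R(t)}{R(0)}=\int_0^t\alpha\cdot d\widetilde W-\frac12\int_0^t|\alpha|^2dr,\qquad \alpha=\sigma'(\pi-\m).
\end{equation}

\subsection{The auxiliary process and the optimal arbitrage}

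Let $\Q_z$ be the law of the diffusion started at $z$ with generator
\[
\A f=\tfrac12\operatorname{tr}(ss'D^2f)+(b-s\widetilde\theta)\cdot Df,
\]
killed at the time $\T\in(0,\infty]$ at which it leaves all compact subsets of $E$. The measure $\Q=\Q_{z_0}$ is the F\"ollmer exit measure \cite{follmer} used in \cite{opta,IY}. Exhaust $E$ by increasing relatively compact open sets, and let $\T_j$ be the minimum of $j$ and the exit time from the $j$th set. Then $\T_j\uparrow\infty$ under $\PP$ and $\T_j\uparrow\T$ under $\Q$.

Since $\sigma$ is invertible, $Z$ and $W$ generate the same filtration. By Girsanov's theorem, $\PP$ and $\Q$ are equivalent on $\mathcal F_{\T_j}$, with density $d\Q/d\PP=L(\T_j)X(\T_j)/X(0)$. Here $L$ is the stochastic exponential of $-\int\sigma^{-1}\beta\cdot dW$. Consequently, a relation between adapted continuous processes holds $\PP$-a.s.\ for all $t$ if and only if it holds $\Q$-a.s.\ for all $t<\T$. By \eqref{eq:R}, every relative wealth process is a positive $\Q$-local martingale on $[0,\T)$. We set
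\begin{equation}\label{eq:U}
U(T,z):=\Q_z(\T>T)=\E_z[L(T)X(T)]/X(0)>0 .
\end{equation}
This function is smooth for $T>0$ and solves $\partial_TU=\A U$; see Appendix~\ref{app:facts}.

A positive function $f$ on $E$ generates the rule
\[
\phi[f]:=\m+(\sigma')^{-1}s'D\log f .
\]
For $d=n$ this is the familiar formula $\phi_i[f]=\m_i+x_iD_i\log f$. If $f(t,z)$ is smooth and positive and $\partial_tf+\A f=0$, then \eqref{eq:R} shows that $f(t,Z(t))$ is the relative wealth of the strategy $\phi[f(t,\cdot)](Z(t))$.

The first part of the next proposition is due to \cite{opta}. The second is a form of the strong maximum principle.

\begin{prop}\label{prop:U}
\begin{enumerate}
\item Any strategy with $R(T)\ge1$ a.s.\ has $R(0)\ge U(T,z_0)$. Equality is attained by $R(t)=U(T-t,Z(t))$.
\item Either $U\equiv1$, or $\partial_TU<0$ everywhere on $(0,\infty)\times E$.
\end{enumerate}
\end{prop}

\begin{proof}
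1. We have $R(0)\ge\E^{\Q}[R(T\wedge\T_j)]\ge\Q(\T_j>T)$, which increases to $U(T,z_0)$. The process $U(T-t,Z(t))$ is a relative wealth process on $[0,T)$. It tends to $1$ as $t\uparrow T$, because $U(r,\cdot)\to1$ locally uniformly as $r\downarrow0$. A positive limit in \eqref{eq:R} forces $\int_0^T|\alpha|^2dt<\infty$, so the strategy is admissible up to $T$.

2. The function $f=-\partial_TU\ge0$ also solves $\partial_Tf=\A f$. If $f(T_0,z)=0$, then $f(T_0-t,Z(t))$ is a nonnegative $\Q_z$-local martingale on $[0,\T\wedge T_0)$ that starts at zero, so it vanishes. By (F2) in Appendix~\ref{app:facts}, $f=0$ on $(0,T_0)\times E$. Thus $U=1$ on this set, and $U\equiv1$ by the Markov property.
\end{proof}

\section{Optimization of relative arbitrage with stationary rules}\label{sec:opt}

\subsection{The structure of a rule with a guarantee}

For a stationary rule, \eqref{eq:R} has the form
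\begin{equation}\label{eq:A}
A(t)=\int_0^t\alpha(Z(r))\cdot dW(r)+\int_0^tq(Z(r))\,dr
\end{equation}
with locally bounded Borel functions $\alpha:E\to\R^n$ and $q:E\to\R$. A lower bound on such a functional at one date determines its worst case at all dates.

\begin{thm}\label{thm:structure}
Let $A$ be of the form \eqref{eq:A}, and suppose that $\essinf A(T)>-\infty$ under $\PP$ for some $T>0$. Then there are $\lambda\in\R$, a continuous function $h:E\to\R$ that is bounded below, and a continuous nondecreasing process $K$ with $K(0)=0$, such that
\begin{align}
A(t)&=h(Z(t))-h(z_0)+\lambda t+K(t)&&\text{for all }t\ge0,\ \PP\text{-a.s.},\label{eq:decomp}\\
\essinf A(t)&=\inf_Eh-h(z_0)+\lambda t&&\text{for all }t>0.\label{eq:affine}
\end{align}
Moreover, $s'Dh=\alpha$ in the sense of distributions.
\end{thm}

The proof is in Appendix~\ref{app:proofs}. It uses the fact that the market can, with positive probability, follow the fields $s_k$ arbitrarily fast, as in the support theorem \cite{SV}. Hence the gain along a fast path can depend only on its endpoints, and the worst short stretch of time can be repeated until the horizon is filled. The function $h$ is constructed as an infimum over paths. This idea goes back to Rockafellar \cite[Theorem 24.8]{rock} and is applied to portfolios in \cite{PW}. Here $h$ need not be concave, and the optimization below depends on the exact formula \eqref{eq:affine}.

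\subsection{The best stationary rule}

Fix $T>0$. Let $M(\lambda)=\E^{\Q}[e^{\lambda(\T-T)}]\in(0,\infty]$ for $\lambda>0$, and let $M(0)=1$. The function $M$ is lower semicontinuous on $[0,\infty)$. Since $\Q(\T>T)>0$, it is strictly convex where it is finite, and it tends to infinity with $\lambda$. The minimum $C(T)$ in \eqref{eq:C} is therefore attained at a unique $\lambda^\star\ge0$. Define
\[
G(z):=\E^{\Q_z}\big[e^{\lambda^\star\T}\big],\qquad R^\star(t):=e^{\lambda^\star(t-T)}G(Z(t)),
\]
with $G\equiv1$ if $\lambda^\star=0$.

\begin{thm}[Chernoff formula]\label{thm:chernoff}
Under Assumption~\ref{asmp} the following hold.
\begin{enumerate}
\item The function $G$ is finite and smooth. The stationary rule $\phi^\star=\phi[G]$, started from $R^\star(0)=C(T)$, has relative wealth $R^\star$, and $R^\star(T)\ge1$.
\item Any stationary rule $\phi$ with $R(T)\ge1$ a.s.\ has $R(0)\ge C(T)$.
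\item If equality holds in part 2, then $R=R^\star$, and $\phi=\phi^\star$ Lebesgue-a.e.
\end{enumerate}
\end{thm}

\begin{proof}
1. We may assume that $\lambda:=\lambda^\star>0$. We have $\infty>G(z_0)\ge\E^{\Q}[G(Z(1));\T>1]$, so $G$ is locally integrable by (F2). The continuous functions
\[
G_j(z)=\E^{\Q_z}\big[e^{\lambda(\T\wedge j)}\big]=1+\lambda\int_0^je^{\lambda r}U(r,z)\,dr
\]
increase to $G$. Integration by parts in $r$ gives $(\A+\lambda)G_j=\lambda e^{\lambda j}U(j,\cdot)$ in the sense of distributions. Since $e^{\lambda j}U(j,z)\le\E^{\Q_z}[e^{\lambda\T};\T>j]$, the right side tends to zero in $L^1_{\rm loc}$ by dominated convergence. Hence $(\A+\lambda)G=0$, and by (F1) the function $G$ agrees a.e.\ with a smooth function $\widetilde G$.

Lower semicontinuity of $G$ gives $G\le\widetilde G$ everywhere. Conversely, (F2) gives $G(z)\ge\E^{\Q_z}[\widetilde G(Z(t));\T>t]$, and Fatou's lemma as $t\downarrow0$ yields $G\ge\widetilde G$. Thus $e^{\lambda(t-T)}G(z)$ is a smooth positive solution of $\partial_tf+\A f=0$. Since $G\ge1$, part 1 follows.

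2. Apply Theorem~\ref{thm:structure} to $A=\log(R/R(0))$. By \eqref{eq:affine} at time $T$,
\[
\log R(0)+\inf_Eh-h(z_0)+\lambda T\ge0 .
\]
Together with \eqref{eq:decomp} this gives
\begin{equation}\label{eq:floor}
R(t)\ge e^{\lambda(t-T)+K(t)}\ge e^{\lambda(t-T)}\qquad\text{for all }t\ge0,\ \PP\text{-a.s.}
\end{equation}
Note that the bound continues to hold after the deadline. If $\lambda<0$, then $R(0)\ge e^{-\lambda T}>1\ge C(T)$. If $\lambda\ge0$, optional sampling and monotone convergence give
\[
R(0)\ge\E^{\Q}[R(\T_j)]\ge\E^{\Q}\big[e^{\lambda(\T_j-T)}\big]\uparrow M(\lambda)\ge C(T).
\]

3. Equality forces $\lambda=\lambda^\star$ in the preceding argument. On $\{t<\T_i\}$ we have $R(t)\ge\E^{\Q}[e^{\lambda^\star(\T_j-T)}\mid\mathcal F_t]$ for all $j\ge i$, and the right side increases to $R^\star(t)$. So $R-R^\star$ is a nonnegative $\Q$-local martingale on $[0,\T)$ that starts at zero, and it vanishes. Then $R=R^\star$ under $\PP$ as well. Comparing the martingale parts in \eqref{eq:R} and using (F2), we get $\phi=\phi^\star$ a.e.
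\end{proof}

\subsection{Existence of stationary relative arbitrage}

As usual, a strategy is a relative arbitrage over $[0,T]$ if, started from $R(0)=1$, it satisfies $R(T)\ge1$ a.s.\ and $\PP(R(T)>1)>0$.

\begin{prop}\label{prop:exist}
\begin{enumerate}
\item Some stationary rule is a relative arbitrage over $[0,T]$ if and only if $\E^{\Q}[e^{\lambda\T}]<\infty$ for some $\lambda>0$ and $T>\E^{\Q}[\T]$.
\item Unless $U\equiv1$, we have $C(T)>U(T,z_0)$ for every $T>0$.
\item If $U(T,z_0)\sim ce^{-\lambda_1T}$ as $T\to\infty$, with $c,\lambda_1>0$, then $C(T)\sim e\lambda_1T\,U(T,z_0)$.
\end{enumerate}
\end{prop}

\begin{proof}
1. If $C(T)<1$, then $R^\star/C(T)$ is the relative wealth of a relative arbitrage. If $C(T)=1$, then $\lambda^\star=0$, and by Theorem~\ref{thm:chernoff} the conditions $R(0)=1$ and $R(T)\ge1$ force $R\equiv1$. By convexity, $C(T)<1$ holds exactly when $M$ is finite near zero and $M'(0+)=\E^{\Q}[\T]-T<0$.

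2. If $\lambda^\star=0$, use $U(T,z_0)<1$ from Proposition~\ref{prop:U}. Otherwise use $e^{\lambda^\star(\T-T)}>\mathbf 1_{\{\T>T\}}$.

3. The moment $\E^{\Q}[e^{\lambda\T}]=1+\lambda\int_0^\infty e^{\lambda r}U(r,z_0)\,dr$ is infinite for $\lambda\ge\lambda_1$. For $0\le\lambda<\lambda_1$ it equals $g(\lambda)/(\lambda_1-\lambda)$, where $g$ is positive and continuous and $g(\lambda_1-)=c\lambda_1$. Therefore
\[
C(T)=Te^{-\lambda_1T}\min_{0<x\le\lambda_1T}g(\lambda_1-x/T)\,\frac{e^x}{x}.
\]
As $g$ is bounded away from zero and infinity, the minimizers stay in a compact subset of $(0,\infty)$ for large $T$. The minimum thus tends to $c\lambda_1\min_{x>0}e^x/x=c\lambda_1e$.
\end{proof}

\begin{example}[Volatility-stabilized market]\label{ex:vsm}
Let $d=n\ge2$, $E=(0,\infty)^n$, $\sigma=\operatorname{diag}(\m_i^{-1/2})$ and $\beta_i=(1+a)/(2\m_i)$ with $a\ge0$, as in \cite{FK05}. Under $\Q$, the total capitalization is a geometric Brownian motion. The weights form a Wright--Fisher diffusion, that is, a martingale with $d\langle\m_i,\m_j\rangle=\m_i(\delta_{ij}-\m_j)\,dt$, and $\T$ is the first time that a weight vanishes. Its mean is classical in population genetics \cite{littler}. With $\m_J=\sum_{i\in J}\m_i$ evaluated at time zero,
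\begin{equation}\label{eq:littler}
\E^{\Q}[\T]=2\sum_{\emptyset\ne J\subseteq\{1,\dots,n\}}(-1)^{|J|}\,\m_J\log\m_J=2\int_0^\infty\prod_{i=1}^n\big(1-e^{-x\m_i}\big)\frac{dx}{x^2}.
\end{equation}
Indeed, $\A(2\m_J\log\m_J)=1-\m_J$, so the sum $f$ in \eqref{eq:littler} satisfies $\A f=-1$. It vanishes where $\m_i=0$, since the terms for $J$ and $J\cup\{i\}$ cancel. The integral form follows by expanding the product. As $f$ is bounded, the Markov property gives $\T$ an exponential moment.

Thus \eqref{eq:littler} is the exact critical horizon for stationary rules, whereas unrestricted relative arbitrage exists on every horizon \cite{BF}. The entropy-generated rules of \cite{FK05,survey} are relative arbitrages for $T>2H/(n-1)$, where $H=-\sum_i\m_i(0)\log\m_i(0)$. For $n=2$, formula \eqref{eq:littler} equals $2H$, so no stationary rule improves on that horizon. For equal initial weights and $n\to\infty$, the entropy horizon is $2\log n/(n-1)$, while the critical horizon is
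\[
\frac2n\int_0^\infty(1-e^{-y})^n\frac{dy}{y^2}\sim\frac{2}{n\log n}.
\]
To see the asymptotics, note that $(1-e^{-y})^n$ tends to one uniformly for $y\ge(1+\varepsilon)\log n$, and is at most $y^2\exp(-(n-2)n^{\varepsilon-1})$ for $y\le(1-\varepsilon)\log n$.
\end{example}

\begin{example}[A market in which the clock is always needed]
Let $d=n\ge2$ and $dX_i=dt+\sqrt{X_i}\,dW_i$, with $X_i(0)=x_i$. The Fichera drift of the auxiliary process, as defined in \cite{opta,IY}, equals $-1/2$ on each face of the orthant. The processes $4X_i$ are independent squared Bessel processes of dimension four, so $\E[x_i/X_i(T)]=1-e^{-2x_i/T}$. Since $L=\prod_i(x_i/X_i)$, formula \eqref{eq:U} gives
\[
U(T,z_0)=\sum_{i=1}^n\m_i(0)\prod_{j\ne i}\big(1-e^{-2x_j/T}\big).
\]
This is less than one for every $T>0$ and tends to zero as $T\to\infty$. However, it decays only like $T^{1-n}$, so $\T$ has no exponential moment. No stationary rule is a relative arbitrage on any horizon.
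\end{example}

\section{The $N$ player game}\label{sec:game}

\subsection{Construction and uniqueness of Nash equilibrium}

We use the benchmark of \cite{IY}. Fix $\delta\in(0,1]$ and preferences $c_1,\dots,c_N\in\R$. Investor $\ell$ chooses an initial capital $v^\ell>0$ and a strategy, obtains the wealth $V^\ell$, and requires
\begin{equation}\label{eq:target}
V^\ell(T)\ge e^{c_\ell}\mathcal V(T)\quad\text{a.s.},\qquad\text{where}\quad\mathcal V=\delta X+(1-\delta)\overline V,\quad\overline V=\frac1N\sum_{k=1}^NV^k .
\end{equation}

\begin{definition}[Nash equilibrium]
A profile of capitals and strategies is feasible if \eqref{eq:target} holds for all $\ell$. A feasible profile in a given class of strategies is a Nash equilibrium in that class if no investor can satisfy her own requirement with a smaller capital and a strategy from the class. In a deviation, the wealth processes of the other investors are held fixed, and the benchmark is recomputed with the new wealth of the deviator.
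\end{definition}

Minimizing $v^\ell$ is equivalent to minimizing the ratio $v^\ell/\mathcal V(0)$ considered in \cite{IY}. Put
\[
\omega_\ell=\frac{(1-\delta)e^{c_\ell}}{N},\qquad\omega_0=1-\sum_{\ell=1}^N\omega_\ell,\qquad\kappa_\ell=\frac{\delta e^{c_\ell}}{\omega_0},\qquad R^\ell=\frac{V^\ell}{\kappa_\ell X}.
\]
We assume from now on that $\omega_0>0$, which is necessary for feasibility by \cite[Proposition 3.3]{IY}. Each $R^\ell$ is a relative wealth process, and \eqref{eq:target} becomes
\begin{equation}\label{eq:normal}
R^\ell(T)\ge\overline R:=\omega_0+\sum_{k=1}^N\omega_kR^k(T).
\end{equation}
The profile in which everyone holds the market with $R^\ell\equiv1$ is feasible. So $R^\ell(0)$ measures the cost to investor $\ell$ relative to collective indexing.

\begin{thm}[Equilibrium in stationary rules]\label{thm:game}
Under Assumption~\ref{asmp}, and with $\omega_0>0$, the following hold.
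\begin{enumerate}
\item Every feasible profile of stationary rules has $v^\ell\ge\kappa_\ell X(0)C(T)$ for all $\ell$.
\item The profile in which $v^\ell=\kappa_\ell X(0)C(T)$ and every investor uses $\phi^\star$ is a Nash equilibrium in stationary rules.
\item Suppose that a Nash equilibrium in stationary rules satisfies $\overline V(T)/X(T)\le c\,R^\star(T)$ a.s.\ for some constant $c$, as it does whenever $\overline V(T)/X(T)$ is bounded. Then it has the same wealth processes as the equilibrium in part 2.
\end{enumerate}
\end{thm}

\begin{proof}
1. Feasibility gives $\overline R\ge\omega_0+(1-\omega_0)\overline R$. Hence $R^\ell(T)\ge\overline R\ge1$, and Theorem~\ref{thm:chernoff} applies.

2. The profile is feasible because $R^\star(T)\ge1$. A deviation $R$ of investor $\ell$ must satisfy
\[
(1-\omega_\ell)R(T)\ge\omega_0+(1-\omega_0-\omega_\ell)R^\star(T)\ge1-\omega_\ell,
\]
so $R(0)\ge C(T)$.

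3. Consider such an equilibrium and put $\rho=\max_\ell R^\ell(0)$. Any relative wealth process with $R(T)\ge\overline R$ meets the requirement of each investor $\ell$ as a deviation, because
\[
(1-\omega_\ell)R(T)\ge(1-\omega_\ell)\overline R\ge\overline R-\omega_\ell R^\ell(T).
\]
If it comes from a stationary rule, it must therefore have $R(0)\ge\rho$. We construct such a process by mixing in a small amount of $\phi^\star$.

The definition of $\overline R$ gives
\[
\sum_{k=1}^N\omega_k\Big(\frac{R^k(T)}{\overline R}-1\Big)=\omega_0\Big(1-\frac1{\overline R}\Big).
\]
All brackets on the left are nonnegative and $\sum_{k\ge1}\omega_k\le1$, so the largest bracket is at least the right side. Using $\log(1+x)\ge x/2$ on $[0,1]$, we obtain
\begin{equation}\label{eq:slack}
\sum_{k=1}^N\log\frac{R^k(T)}{\overline R}\ge\frac{\omega_0}2\Big(1-\frac1{\overline R}\Big).
\end{equation}
Next, $\overline R=\omega_0\mathcal V(T)/(\delta X(T))$ and $R^\star(T)\ge1$, so the hypothesis gives $\overline R\le c'R^\star(T)$ for some $c'\ge1$. Since $\log x\le x(1-1/x)$,
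\begin{equation}\label{eq:loss}
\log\frac{\overline R}{R^\star(T)}\le\log(\overline R\wedge c')\le c'\Big(1-\frac1{\overline R}\Big).
\end{equation}
Let $\phi^1,\dots,\phi^N$ be the equilibrium rules. For $\varepsilon\in(0,1)$, let $R$ be the relative wealth of the stationary rule $\frac{1-\varepsilon}N\sum_k\phi^k+\varepsilon\phi^\star$, started from $R(0)=\rho^{1-\varepsilon}C(T)^\varepsilon$. The right side of \eqref{eq:R} is concave in the strategy, so $\log R\ge\frac{1-\varepsilon}N\sum_k\log R^k+\varepsilon\log R^\star$. By \eqref{eq:slack} and \eqref{eq:loss},
\[
\log\frac{R(T)}{\overline R}\ge\Big(\frac{(1-\varepsilon)\omega_0}{2N}-\varepsilon c'\Big)\Big(1-\frac1{\overline R}\Big)\ge0
\]
for small $\varepsilon$. Hence $\rho^{1-\varepsilon}C(T)^\varepsilon\ge\rho$, that is, $\rho\le C(T)$. By part 1 and the uniqueness in Theorem~\ref{thm:chernoff}, $R^\ell=R^\star$ for all $\ell$.
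\end{proof}

\subsection{A costly equilibrium}

If her peers hold a portfolio with unbounded relative gains, an investor has to match those gains in every scenario. With a stationary rule, the cheapest way to do so can be to copy the peers.

Consider Example~\ref{ex:vsm} with $n=2$. Write $\m_-=\min(\m_1,\m_2)$ and $p=\m_-(0)$. For $\xi>0$, let $\phi^\xi$ be the long-only rule that invests the proportion $(1+\xi)\m_-/(1+\xi\m_-)$ in the smaller stock and the rest in the larger one, with ties broken by the index. Define
\begin{equation}\label{eq:Txi}
T(\xi)=\int_0^p\int_y^{1/2}\Big(\frac{1+\xi x}{1+\xi y}\Big)^2\frac{2\,dx}{x(1-x)}\,dy .
\end{equation}

\begin{prop}\label{prop:lock}
In the two-stock volatility-stabilized market, let $N\ge2$, $\delta<1$ and $T>2H$. There is a unique $\xi>0$ with $T(\xi)=T$. The profile in which $v^\ell=\kappa_\ell X(0)(1+\xi p)$ and every investor uses $\phi^\xi$ is a Nash equilibrium in stationary rules. As $T\to\infty$, the normalized costs of this equilibrium and of the cheapest one satisfy
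\[
1+\xi p\sim\frac{p\,T}{2\log2-1},\qquad C(T)\sim6e\,p(1-p)\,Te^{-T}.
\]
\end{prop}

\begin{proof}
The function $T(\cdot)$ is continuous and strictly increasing, with $T(0)=2H$. Expanding $(1+\xi x)^2$ in \eqref{eq:Txi}, the first two terms contribute $O(1)$, and
\[
T(\xi)\sim\xi\int_0^{1/2}\frac{2x}{1-x}\,dx=(2\log2-1)\,\xi\qquad\text{as }\xi\to\infty.
\]
This proves the claims about $\xi$. Kimura's expansion \cite{kimura} gives $U(T,z_0)\sim6p(1-p)e^{-T}$, so the asymptotics of $C(T)$ follow from Proposition~\ref{prop:exist}.

Let $g(x)=1+\xi\min(x,1-x)$. Off the diagonal, $\phi^\xi$ is the rule generated by $g(\m_1)$. By Tanaka's formula, its relative wealth started from $1+\xi p$ is
\[
R(t)=g(\m_1(t))\,e^{\Lambda(t)},
\]
where $\Lambda$ is $\xi/g(1/2)$ times the semimartingale local time of $\m_1$ at $1/2$. As $R(T)\ge1$, the profile is feasible.

Let $\widehat R$ be a stationary deviation that meets the requirement of investor $\ell$. By \eqref{eq:normal},
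\[
\widehat R(T)\ge1-\gamma+\gamma R(T),\qquad\gamma=\frac{1-\omega_0-\omega_\ell}{1-\omega_\ell}\in(0,1).
\]
In particular, $\widehat R(T)\ge1$ and $\widehat R(T)/R(T)\ge\gamma$. So Theorem~\ref{thm:structure} applies both to $\log(\widehat R/\widehat R(0))$ and to $\log(\widehat R/\widehat R(0))-\log(R/R(0))$. Denote the resulting triples by $(h,\lambda,K)$ and $(h^\circ,\lambda^\circ,K^\circ)$. Since $s$ is invertible here, $h-h^\circ-\log g(\m_1)$ has zero gradient and is constant. Subtracting the two decompositions gives
\[
K(t)=\Lambda(t)+K^\circ(t)+(\lambda^\circ-\lambda)t .
\]
The measure $d\Lambda$ is carried by the Lebesgue-null set $\{t:\m_1(t)=1/2\}$. We have $dK\ge d\Lambda$ on this set and $dK\ge0$ off it, so $K\ge\Lambda$. Now \eqref{eq:floor}, optional sampling and Fatou's lemma yield
\begin{equation}\label{eq:tilt}
\widehat R(0)\ge\E^{\Q}\big[e^{\lambda(\T-T)+\Lambda(\T)}\big]=\E^{\Q}\big[e^{\lambda(\T-T)}R(\T)\big],
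\end{equation}
where $R$ is extended to $\T$ by continuity and we used $g(0)=g(1)=1$.

The process $R(\cdot\wedge\T)/R(0)$ is a stochastic exponential with bounded integrand, hence a $\Q$-martingale. On each finite time interval it is the density of a law $\widetilde\Q$ under which $\m_1$ has generator $\frac12x(1-x)g^{-2}(g^2f')'$ and is absorbed at $0$ and $1$. Regard the right side of \eqref{eq:Txi} as a function of $p$, and extend it symmetrically about $1/2$. This function is bounded, vanishes at $0$ and $1$, is $C^1$ and piecewise $C^2$ in between, and is mapped to $-1$ by the generator. Hence $\E^{\widetilde\Q}[\T]=T(\xi)=T$. Changing measure on $\{\T\le t\}$ and letting $t\to\infty$, we see that the right side of \eqref{eq:tilt} equals
\[
R(0)\,\E^{\widetilde\Q}\big[e^{\lambda(\T-T)}\big]\ge R(0),
\]
by Jensen's inequality. So the deviation is not cheaper.
\end{proof}

\subsection{Average wealth as a clock}

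Suppose that $U\not\equiv1$. By Proposition~\ref{prop:U} and the inverse function theorem, the set $\mathcal D=\{(z,U(r,z)):z\in E,\ r>0\}$ is open, and there is a smooth function $\Theta:\mathcal D\to(0,\infty)$ with $U(\Theta(z,y),z)=y$. Define
\[
\Psi(z,y):=\phi[U(r,\cdot)](z)\big|_{r=\Theta(z,y)},\qquad\overline\kappa:=\frac1N\sum_{\ell=1}^N\kappa_\ell .
\]
The smooth map $\Psi$ depends neither on the running time nor on the horizon.

\begin{thm}\label{thm:clock}
Let Assumption~\ref{asmp} hold, with $\omega_0>0$ and $U\not\equiv1$. For any $T>0$, let each investor start from $v^\ell=\kappa_\ell X(0)U(T,z_0)$ and use the feedback
\begin{equation}\label{eq:feedback}
\pi^\ell(t)=\Psi\Big(Z(t),\frac{\overline V(t)}{\overline\kappa X(t)}\Big).
\end{equation}
The closed-loop system has the unique solution $V^\ell(t)=\kappa_\ell X(t)U(T-t,Z(t))$ on $[0,T)$. The resulting profile is a Nash equilibrium in the class of all strategies, and no feasible profile gives any investor a smaller capital.
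\end{thm}

\begin{proof}
Along the stated processes, $\overline V(t)/(\overline\kappa X(t))=U(T-t,Z(t))$, so $\Theta$ takes the value $T-t$. Then \eqref{eq:feedback} is the strategy of Proposition~\ref{prop:U}, and the stated processes solve the closed-loop system. The coefficients of this system are smooth on an open set that the solution does not leave before $T$, which gives pathwise uniqueness. At time $T$ we have $R^\ell(T)=1$ for all $\ell$, so the profile is feasible. As in the proof of Theorem~\ref{thm:game}, the normalized terminal wealth is at least one in any feasible profile and in any successful deviation. Proposition~\ref{prop:U} completes the proof.
\end{proof}

\begin{remark}
Suppose that $d=n$ and $U$ depends on the state only through the market weights, as in Example~\ref{ex:vsm}. Then the portfolios \eqref{eq:feedback} are fully invested. Hence $\overline V=\sum_i\mathcal Y_i$, where $\mathcal Y_i=\frac1N\sum_\ell V^\ell\pi^\ell_i$ is the trading volume of \cite{IY}. The equilibrium strategies are thus time-homogeneous functions of capitalizations and volumes, the form postulated in \cite[Section 4.2]{IY}. Separability plays no part in this. If $U(T,z)=f(T)g(z)$, then $U(0+,\cdot)=1$ makes $g$ constant, and $\partial_TU=\A U=0$ gives $U\equiv1$.
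\end{remark}

\begin{remark}
Theorem~\ref{thm:clock} does not contradict Theorem~\ref{thm:chernoff}. The noise of the enlarged state $(Z,\overline V)$ is tangent to the level sets of $\Theta$, so the bracket condition fails for that state. Portfolios that depend on wealth also arise from additive functional generation \cite{KaRu}.
\end{remark}

\section{Discussions and Future work}\label{sec:future}

Under Assumption~\ref{asmp}, a stationary rule cannot guarantee anything at one date without guaranteeing an exponential floor at all dates, and \eqref{eq:C} is the price of the cheapest such floor. Peer interaction then has two effects. A benchmark that contains the peers can sustain an expensive common portfolio, while observing the peers' wealth removes the cost of stationarity entirely.

Several questions remain. We have not treated price impact, in which a deviation changes the volatility as in the full model of \cite{IY}, or moves prices as in \cite{itkin}. The law of $\T$ would then depend on the rule. We have also not classified the equilibria outside the class in Theorem~\ref{thm:game}. Finally, a sum of stationary wealth processes need not come from a stationary rule. The least capital of a coalition that pools its terminal wealth therefore lies between $U(T,z_0)$ and $C(T)$, and we do not know its value.

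\begin{thebibliography}{99}

\bibitem{ABB} A. Agrachev, D. Barilari, U. Boscain, \emph{A Comprehensive Introduction to Sub-Riemannian Geometry}. Cambridge University Press (2019).

\bibitem{BF} A. Banner, D. Fernholz, \emph{Short-term relative arbitrage in volatility-stabilized markets}. Ann. Finance 4, 445--454 (2008).

\bibitem{bony} J.-M. Bony, \emph{Principe du maximum, in\'egalit\'e de Harnack et unicit\'e du probl\`eme de Cauchy pour les op\'erateurs elliptiques d\'eg\'en\'er\'es}. Ann. Inst. Fourier 19, 277--304 (1969).

\bibitem{opta} D. Fernholz, I. Karatzas, \emph{On optimal arbitrage}. Ann. Appl. Probab. 20, 1179--1204 (2010).

\bibitem{spt} R. Fernholz, \emph{Stochastic Portfolio Theory}. Springer (2002).

\bibitem{FK05} R. Fernholz, I. Karatzas, \emph{Relative arbitrage in volatility-stabilized markets}. Ann. Finance 1, 149--177 (2005).

\bibitem{survey} R. Fernholz, I. Karatzas, \emph{Stochastic portfolio theory: an overview}. Handbook of Numerical Analysis 15, 89--167 (2009).

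\bibitem{FKK} R. Fernholz, I. Karatzas, C. Kardaras, \emph{Diversity and relative arbitrage in equity markets}. Finance Stoch. 9, 1--27 (2005).

\bibitem{FKR} R. Fernholz, I. Karatzas, J. Ruf, \emph{Volatility and arbitrage}. Ann. Appl. Probab. 28, 378--417 (2018).

\bibitem{follmer} H. F\"ollmer, \emph{The exit measure of a supermartingale}. Z. Wahrsch. Verw. Gebiete 21, 154--166 (1972).

\bibitem{hormander} L. H\"ormander, \emph{Hypoelliptic second order differential equations}. Acta Math. 119, 147--171 (1967).

\bibitem{IY} T. Ichiba, N. T. Yang, \emph{Relative arbitrage opportunities with interactions among $N$ investors}. arXiv:2006.15158.

\bibitem{IK} K. Ichihara, H. Kunita, \emph{A classification of the second order degenerate elliptic operators and its probabilistic characterization}. Z. Wahrsch. Verw. Gebiete 30, 235--254 (1974).

\bibitem{itkin} D. Itkin, \emph{Stochastic portfolio theory with price impact}. arXiv:2506.07993.

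\bibitem{KaRu} I. Karatzas, J. Ruf, \emph{Trading strategies generated by Lyapunov functions}. Finance Stoch. 21, 753--787 (2017).

\bibitem{KR} C. Kardaras, S. Robertson, \emph{Robust maximization of asymptotic growth}. Ann. Appl. Probab. 22, 1576--1610 (2012).

\bibitem{kimura} M. Kimura, \emph{Solution of a process of random genetic drift with a continuous model}. Proc. Natl. Acad. Sci. USA 41, 144--150 (1955).

\bibitem{LR} M. Larsson, J. Ruf, \emph{Relative arbitrage: sharp time horizons and motion by curvature}. Math. Finance 31, 885--906 (2021).

\bibitem{littler} R. A. Littler, \emph{Loss of variability at one locus in a finite population}. Math. Biosci. 25, 151--163 (1975).

\bibitem{PW} S. Pal, T.-K. L. Wong, \emph{The geometry of relative arbitrage}. Math. Financ. Econ. 10, 263--293 (2016).

\bibitem{rock} R. T. Rockafellar, \emph{Convex Analysis}. Princeton University Press (1970).

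\bibitem{ruf} J. Ruf, \emph{Hedging under arbitrage}. Math. Finance 23, 297--317 (2013).

\bibitem{SV} D. W. Stroock, S. R. S. Varadhan, \emph{On the support of diffusion processes with applications to the strong maximum principle}. Proc. Sixth Berkeley Symp. Math. Statist. Probab. 3, 333--359 (1972).

\bibitem{wong} T.-K. L. Wong, \emph{Optimization of relative arbitrage}. Ann. Finance 11, 345--382 (2015).

\bibitem{YI} N. T. Yang, T. Ichiba, \emph{Relative arbitrage opportunities in an extended mean field system}. arXiv:2311.02690.

\end{thebibliography}

\appendix

\section{Consequences of the bracket condition}\label{app:facts}

We use three classical consequences of Assumption~\ref{asmp}.

\begin{enumerate}[label=(F\arabic*)]
\item For $\lambda\in\R$, every distributional solution of $(\A+\lambda)f=0$ on $E$ is smooth. The function $U$ is a smooth solution of $\partial_TU=\A U$ on $(0,\infty)\times E$. See \cite{hormander,IK}.
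\item For $t>0$ and $z\in E$, the measures $\PP_z(Z(t)\in\cdot)$ and $\Q_z(Z(t)\in\cdot,\ \T>t)$ have continuous, strictly positive Lebesgue densities on $E$. Smoothness is in \cite{hormander,IK}, and positivity follows from the strong maximum principle \cite{bony}.
\item (Chow--Rashevskii; see \cite[Chapter 3]{ABB}.) Any two points of $E$ are joined by a finite concatenation of integral curves of the fields $\pm s_k$. Given $\eta>0$ and a neighborhood $O$ of a point, any two points of some smaller neighborhood can be joined in this way inside $O$, in total time less than $\eta$.
\end{enumerate}

\section{Proof of Theorem~\ref{thm:structure}}\label{app:proofs}

In this appendix, ``a.e.'' and ``positive measure'' refer to Lebesgue measure on $E$.

A \emph{move} is a function $u\in C_c^\infty(E;\R^n)$. Let $\Phi^u_r$ be the flow of the vector field $su$, and put
\[
\Phi^u=\Phi^u_1,\qquad I^u(x)=\int_0^1(\alpha\cdot u)(\Phi^u_rx)\,dr .
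\]
A \emph{word} is a finite sequence $w=(u_1,\dots,u_p)$ of moves. We extend the notation to words by the concatenation rules $\Phi^{wv}=\Phi^v\circ\Phi^w$ and $I^{wv}=I^w+I^v\circ\Phi^w$. The reversed word $\bar w=(-u_p,\dots,-u_1)$ satisfies $\Phi^{\bar w}=(\Phi^w)^{-1}$ and $I^{\bar w}\circ\Phi^w=-I^w$.

Each $\Phi^w$ is a diffeomorphism of $E$, so it preserves null sets and Lebesgue density points. By (F3), any point can be sent to any other by some $\Phi^w$. Applying this to density points, we obtain:
\begin{equation}\label{eq:trans}
\text{if $F_0$ and $F$ have positive measure, then so does $\Phi^w(F_0)\cap F$ for some word $w$.}
\end{equation}

The next lemma says that the market can execute a word in an arbitrarily short time. Since $\alpha$ is only measurable, the usual support argument has to be combined with a bound on densities.

\begin{lem}\label{lem:fast}
Let $g:E\to\R$ be continuous and put $B(t)=A(t)-g(Z(t))+g(Z(0))$. Let $t>0$, $\Gamma\in\mathcal F_t$ and $a\in\R$, let $F\subseteq E$ be Borel, and let $w$ be a word. Suppose that, with positive probability, $\Gamma$ occurs and $x=Z(t)$ satisfies
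\begin{equation}\label{eq:good}
\Phi^wx\in F,\qquad I^w(x)-g(\Phi^wx)+g(x)<a .
\end{equation}
Then $\PP\big(\Gamma,\ Z(t+\varepsilon)\in F,\ B(t+\varepsilon)-B(t)<a\big)>0$ for all sufficiently small $\varepsilon>0$.
\end{lem}

\begin{proof}
By (F2), the measure $\PP(\Gamma,\ Z(t)\in\cdot)$ has a density. So it dominates a positive multiple of the uniform distribution $\nu$ on some compact set of positive measure on which \eqref{eq:good} holds. Write $w=(u_1,\dots,u_p)$. Choose a relatively compact open set $O\subset E$ containing the supports of $\nu$ and of all $u_j$. By the Markov property, it suffices to show that the event
\[
\Omega_\varepsilon=\{Z\text{ stays in }O\text{ on }[0,p\varepsilon],\ Z(p\varepsilon)\in F,\ B(p\varepsilon)<a\}
\]
has positive $\PP_\nu$-probability for all small $\varepsilon$. This probability is unchanged if we multiply $b,s,\alpha,q$ by a function in $C_c^\infty(E)$ that equals one near $\overline O$, and we do so.

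By Girsanov's theorem, there is a measure $\PP^\varepsilon$ equivalent to $\PP_\nu$ under which $W$ has drift $u_j(Z)/\varepsilon$ on $[(j-1)\varepsilon,j\varepsilon)$, for $j=1,\dots,p$. Under $\PP^\varepsilon$, the process $Z^\varepsilon(r)=Z(\varepsilon r)$ solves
\[
dZ^\varepsilon=(su_j+\varepsilon b)(Z^\varepsilon)\,dr+\sqrt\varepsilon\,s(Z^\varepsilon)\,dW^\varepsilon,\qquad r\in[j-1,j],
\]
for a Brownian motion $W^\varepsilon$. Let $Z^0$ solve the same equation with $\varepsilon=0$ and the same initial value. It stays in a fixed compact subset of $O$, and $Z^0(p)=\Phi^wZ(0)$. By Gronwall's lemma, $\E^\varepsilon\sup_{r\le p}|Z^\varepsilon(r)-Z^0(r)|^2\to0$.

Let $\mathcal L$ be the generator on one of the unit intervals, and let $P_r$ be its semigroup. The coefficients are smooth and compactly supported, so $P_r$ preserves $C_c^\infty$, and $|\mathcal L^*1|\le c$ with $c$ independent of $j$ and of $\varepsilon\in[0,1]$. For $0\le f\in C_c^\infty$,
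\[
\frac d{dr}\int P_rf\,dx=\int(P_rf)\,\mathcal L^*1\,dx\le c\int P_rf\,dx .
\]
Hence the laws of $Z^\varepsilon(r)$, for $\varepsilon\in[0,1]$ and $r\in[0,p]$, have densities bounded by one constant. They are also supported in one compact set. It follows that
\begin{equation}\label{eq:borel}
\E^\varepsilon\big|f(Z^\varepsilon(r))-f(Z^0(r))\big|\to0\qquad\text{for every bounded Borel }f\text{ and every }r\in[0,p].
\end{equation}
Indeed, this is clear for continuous $f$, and the density bound lets us approximate a general $f$ in $L^1$, uniformly in $\varepsilon$. Now
\[
A(p\varepsilon)=\sum_{j=1}^p\int_{j-1}^j(\alpha\cdot u_j)(Z^\varepsilon)\,dr+\sqrt\varepsilon\int_0^p\alpha(Z^\varepsilon)\cdot dW^\varepsilon+\varepsilon\int_0^pq(Z^\varepsilon)\,dr .
\]
By \eqref{eq:borel} and dominated convergence, $\E^\varepsilon|A(p\varepsilon)-I^w(Z(0))|\to0$. Using also \eqref{eq:borel} with $f=\mathbf 1_F$, the continuity of $g$, and \eqref{eq:good}, we get $\PP^\varepsilon(\Omega_\varepsilon)\to1$. Thus $\PP_\nu(\Omega_\varepsilon)>0$ for small $\varepsilon$.
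\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
\emph{Step 1: construction of $h$.}
Choose $a_0$ such that $\Gamma=\{A(T/2)<a_0\}$ has positive probability. Let $F_0$ be the set on which the density of $\PP(\Gamma,\ Z(T/2)\in\cdot)$ is positive. For each word $w$, define $h_w$ by
\[
h_w(\Phi^wx)=I^w(x)\quad\text{for }x\in F_0,\qquad h_w=+\infty\quad\text{off }\Phi^w(F_0).
\]
Let $h$ be the essential infimum of the family $(h_w)$ with respect to Lebesgue measure. Thus $h\le h_w$ a.e.\ for each $w$, and $h$ is the pointwise infimum of a countable subfamily. By \eqref{eq:trans}, $h<\infty$ a.e.

Suppose that $\{h=-\infty\}$ has positive measure. Then, for some $a_1$, so does
\[
F=\Big\{y:\ h(y)=-\infty,\ \PP_y\big(\sup\nolimits_{t\le T}A(t)<a_1\big)>0\Big\}.
\]
For every $a\in\R$ there is a word $w$ such that $F\cap\{h_w<a\}$ has positive measure. The preimage of this set under $\Phi^w$ lies in $F_0$ and has positive measure, and its points satisfy \eqref{eq:good} with $g=0$. Lemma~\ref{lem:fast} and the Markov property give $\PP(A(T)<a_0+a+a_1)>0$. As $a$ is arbitrary, this contradicts the hypothesis. So $h$ is finite a.e.

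For words $w$ and $v$ we have $h_{wv}\circ\Phi^v=h_w+I^v$. Hence $h\circ\Phi^v\le h+I^v$ a.e. The same inequality for $\bar v$ gives the reverse bound. Therefore
\begin{equation}\label{eq:cobound}
h\circ\Phi^v-h=I^v\quad\text{a.e., for every word }v .
\end{equation}

\emph{Step 2: regularity of $h$.}
Being measurable and finite a.e., $h$ is approximately continuous on a set $E'$ of full measure. Fix $z\in E$, a function $\chi\in C_c^\infty(E)$ that equals one near $z$, and $\eta>0$. By (F3), any $x,y\in E'$ close enough to $z$ satisfy $y=\Phi^vx$ for a word $v$ with moves $\pm t_j\chi e_{k_j}$, where $t_j>0$ and $\sum_jt_j<\eta$. Then $|I^v|\le\eta\sup|\chi\alpha|$ everywhere. The function $h\circ\Phi^v-h$ is approximately continuous at $x$, so \eqref{eq:cobound} gives $|h(y)-h(x)|\le\eta\sup|\chi\alpha|$.

Thus $h|_{E'}$ extends to a continuous function on $E$, which we again call $h$. Take $v=(r\chi e_k)$ in \eqref{eq:cobound}, integrate against a test function, change variables, and differentiate at $r=0$. This gives $s_k\cdot Dh=\alpha_k$ in the sense of distributions.

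From now on, let $B(t)=A(t)-h(Z(t))+h(Z(0))$. Combining \eqref{eq:trans}, \eqref{eq:cobound} and Lemma~\ref{lem:fast} with $g=h$, we obtain a steering property. For $t>0$, any $\Gamma\in\mathcal F_t$ of positive probability, any $F$ of positive measure and any $\eta>0$,
\begin{equation}\label{eq:steer}
\PP\big(\Gamma,\ Z(t+\varepsilon)\in F,\ B(t+\varepsilon)-B(t)<\eta\big)>0\quad\text{for all small }\varepsilon>0 .
\end{equation}

\emph{Step 3: repeating the worst stretch.}
Define
\[
\lambda=\sup\big\{\rho\in\R:\ \text{for each }t>0,\ \PP_x(B(t)\ge\rho t)=1\text{ for a.e. }x\big\},
\]
with $\sup\emptyset=-\infty$. Since $B(1)$ is finite, $\lambda<\infty$. We claim that
\begin{equation}\label{eq:claim}
\essinf A(t)\le h(y)-h(z_0)+\rho t\qquad\text{for all }t>0,\ y\in E,\ \rho>\lambda .
\end{equation}
As $\rho>\lambda$, there is $t_0>0$ such that $\PP_x(B(t_0)<\rho t_0)>0$ on a set of positive measure. For every integer $k\ge1$, the set
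\[
F_k=\{x:\ \PP_x(B(t_0/k)<\rho t_0/k)>0\}
\]
then has positive measure. Otherwise (F2) and the Markov property would show that, for a.e.\ starting point, all $k$ consecutive increments of $B$ are at least $\rho t_0/k$.

Fix $\eta>0$. By continuity of paths, we can choose $r\in(0,t/4)$ so small that $|\rho|r<\eta$, that $\PP(B(r)<\eta)>0$, and that
\[
F'=\Big\{x:\ h(x)<h(y)+\eta,\ \PP_x\big(\sup\nolimits_{[0,r]}A<\eta\big)>0\Big\}
\]
has positive measure. Choose $k$ with $\Delta:=t_0/k\le r/2$, and let $J$ be the integer with $\Delta\le t-r-J\Delta<2\Delta$.

Start from the event $\{B(r)<\eta\}$, and repeat the following two operations $J$ times.
\begin{itemize}
\item Steer into $F_k$ by \eqref{eq:steer}, in a time less than $\Delta/(J+1)$ and with an increment of $B$ less than $\eta/(J+1)$.
\item Wait for the time $\Delta$, and require an increment of $B$ less than $\rho\Delta$.
\end{itemize}
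Then steer into $F'$, with the same bounds as in the first operation. Each operation has a deterministic duration and leaves an event of positive probability. For the second operation, this follows from the Markov property and the definition of $F_k$.

We arrive at a deterministic time $t'$ with $0<t-t'\le r$. Since $0\le t-J\Delta\le2r$, with positive probability
\[
Z(t')\in F'\qquad\text{and}\qquad B(t')<2\eta+\rho J\Delta\le\rho t+4\eta .
\]
By the definition of $F'$ and the Markov property, $A(t)<h(y)-h(z_0)+\rho t+6\eta$ with positive probability. Letting $\eta\downarrow0$ proves \eqref{eq:claim}.

\emph{Step 4: conclusion.}
At $t=T$, the left side of \eqref{eq:claim} is finite. Hence $\lambda>-\infty$ and $\inf_Eh>-\infty$. Letting $\rho\downarrow\lambda$ and minimizing over $y$ gives the inequality ``$\le$'' in \eqref{eq:affine}.

Taking a sequence $\rho\uparrow\lambda$ shows that the supremum defining $\lambda$ is attained. Put $K(t)=B(t)-\lambda t$. For rational $0<t_1<t_2$, the law of $Z(t_1)$ has a density, so the Markov property gives $K(t_2)\ge K(t_1)$ $\PP$-a.s. By continuity, $K$ is nondecreasing on $[0,\infty)$. This proves \eqref{eq:decomp}, which in turn gives ``$\ge$'' in \eqref{eq:affine}.
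\end{proof}

\end{document}
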